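\documentclass{llncs}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\cell}{\mathrm{cell}}
\newcommand{\eps}{\varepsilon}

\title{Power Diagram Refinement with \\Applications to Information Elicitation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A finite partition of beliefs can be elicited truthfully exactly when it is a power diagram, and this can be tested by linear programming. When the test fails, the remedy is to split cells until a power diagram results. We determine the worst-case cost of this remedy up to a constant factor in the exponent: for polyhedral cell complexes with $k$ cells in $\reals^d$ and $d\le\log k$, it is $k^{\Theta(d)}$ cells. In this sense, nothing improves on extending all walls to full hyperplanes.

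We also construct complexes of polynomial encoding length, with a prior, for which every power diagram with $k^{o(\log k)}$ cells names a wrong cell with probability $1-k^{-\Omega(1)}$. The results bound the number of reports needed in property elicitation, peer prediction, and mechanism design. The proofs encode a cyclic tournament in a cell complex and probe it at widely separated scales.
\end{abstract}

\section{Introduction and Background}

An agent who picks the best of finitely many contracts, each with a payoff that is affine in their private information, divides the information space into the cells of a power diagram. For this reason power diagrams characterize the multiple-choice questions that a score can elicit~\cite{ls09,fk14}, and they play the same role in peer prediction~\cite{fw17} and mechanism design~\cite{sy05,fk14}. Borgwardt and Frongillo~\cite{bf17} gave a linear program that detects whether a polyhedral cell complex is a power diagram.

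A designer who receives a negative answer still wants the information. They can always get it by asking a finer question that is elicitable, and reading the original answer off the report. We ask how much finer the question has to be.

We work with the affine form of a power diagram, which is equivalent to the definition by sites and weights~\cite{aur87b,bf17}.

\begin{definition}[Power Diagram]\label{def:pd}
For distinct affine functions $f_1,\dots,f_N$ on $\reals^d$, let $g=\max_a f_a$ and
\[
\cell(f_a)=\{x\in\reals^d : f_a(x)=g(x)\}.
\]
The full-dimensional sets among these are the \emph{cells of $g$}, and they form a \emph{power diagram}. If $x\in\cell(f_a)$, we call $a$ a \emph{maximizer} at $x$.
\end{definition}

A \emph{cell complex} $P=(P_1,\dots,P_k)$ is a cover of $\reals^d$ by distinct full-dimensional polyhedra, any two of which intersect in a common, possibly empty, face. We write $\Delta=\{x\in\reals^d: x_0,x_1,\dots,x_d\ge0\}$, where $x_0=1-\sum_{i=1}^d x_i$, for the probability simplex on $d+1$ outcomes. Further, $[n]=\{1,\dots,n\}$, and logarithms are binary.

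We use three elementary facts. First, a convex subset of a polyhedron is a face if and only if it contains every segment of the polyhedron whose relative interior it meets. Second, if a sum of convex functions is affine on a convex set, then so is each summand. Third, if $g$ is affine on a segment whose relative interior meets $\cell(f_a)$, then the segment lies in $\cell(f_a)$. Indeed, $g-f_a$ is then affine and nonnegative on the segment and vanishes at an interior point.

Every cell complex is refined by a power diagram with at most $k^{2d}$ cells, namely an arrangement of separating hyperplanes. This amounts to asking the agent to compare every pair of answers. Convex cells that meet face to face are strongly constrained, and one may hope for a much smaller repair. For $d\ge3$, simple complexes need no repair at all~\cite{aur87a}.

In Section~\ref{sec:main}, we show that $k^{\Omega(\min\{d,\log k\})}$ cells can nevertheless be necessary. We then show that a superpolynomial number can be necessary even to be right with small probability. Section~\ref{sec:applications} draws the consequences for information elicitation, and Section~\ref{sec:conclusion} states what remains open.

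\section{The Size of Power Diagram Refinements}\label{sec:main}

We begin with the exact version of the question.

\begin{problem}[Power Diagram Refinement]\label{problem}
Let $P$ be a cell complex in $\reals^d$. A power diagram \emph{refines} $P$ if each of its cells lies in a cell of $P$.

\noindent\emph{Determine:} The least number $\rho(P)$ of cells of a power diagram that refines $P$, and the maximum $\rho(k,d)$ of $\rho(P)$ over all complexes with at most $k$ cells.
\end{problem}

The question whether $\rho(P)$ equals the number of cells of $P$ is the detection problem~\cite{aur87a,ryb99,bf17}. Jaume and Rote~\cite{jr13} studied the opposite repair, by merging cells, and showed that a finest regular coarsening exists and can be computed efficiently.

Refinement has mainly been studied for binary space partitions, which cut recursively along hyperplanes. For $n$ disjoint facets in $\reals^d$, $d\ge3$, Paterson and Yao~\cite{py90} gave the upper bound $O(n^{d-1})$ and a quadratic lower bound in $\reals^3$. For tilings by boxes, Hershberger, Suri, and T\'oth~\cite{hst05} gave lower bounds with exponents below~$2$. The closest analogue of our result concerns the Boolean cube. Building on separations in query complexity~\cite{gpw18,akk16}, Filmus et al.~\cite{fhrsv} showed that a partition into $k$ subcubes can require a decision tree of quasi-polynomial size, and that such a size always suffices. These bounds concern recursive cuts rather than power diagrams, and partitions that need not be face to face. Moreover, decision tree depth is at most the square of certificate size~\cite{bdw02}. So a depth separation on $d$ variables has ratio at most $\sqrt d$, and an exponent linear in $d$ needs a different source.

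Our lower bounds need the refinement property only at finitely many points.

\begin{definition}[Correctness]\label{def:correct}
Affine functions $f_1,\dots,f_N$, together with a \emph{link} $\psi:[N]\to[k]$, are \emph{correct at $x$} for $P$ if $x\in P_{\psi(a)}$ for every maximizer $a$ at $x$.
\end{definition}

A power diagram with $N$ cells that refines $P$ gives $N$ functions that are correct everywhere.

Our first tool is an iterated game of rock, paper, scissors, a standard example of a tournament that is far from any linear order; see e.g.~\cite{aacl23}. Let $Z=\{0,1,2\}^h$ with $h\ge 1$, and add letters modulo $3$. A word $z$ \emph{beats} a word $v\ne z$ if $z_i=v_i+1$ at the first position $i$ where they differ. Let $W(z)$ consist of $z$ and the words that it beats. A set $S\subseteq Z$ has \emph{winner} $z$ if $z\in S\subseteq W(z)$. No set has two winners, and the winner of a small set can always be overturned.

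\begin{lemma}\label{lem:overturn}
If $S\subseteq W(z)$ and $|S|<h$, then $S\subseteq W(z')$ for some $z'\ne z$.
\end{lemma}

\begin{proof}
There is a position $i$ at which no word of $S$ first differs from $z$. Obtain $z'$ from $z$ by adding $1$ at position $i$. If $v\in S$ differs from $z$ before position $i$, then $z'$ beats $v$ because $z$ does. Otherwise $v$ agrees with $z$ up to and including position $i$, and $z'$ beats $v$ there. \qed
\end{proof}

Our second tool turns this game into a small cell complex. Let $c_1,\dots,c_m$ be affine functions on $\reals^d$, each labeled by a word of $Z$, with every word used. We say that a point $x$ has \emph{winner} $z$ if no $c_i$ vanishes at $x$ and the set of labels of the functions that are positive at $x$ has winner $z$. The idea is that a cell needs to specify only a constant number of the positive functions, however large $h$ is. To make the cells meet face to face, we insert a collar between consecutive rounds of the game.

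\begin{lemma}\label{lem:complex}
Let $X\subseteq\Delta$ be a finite set of points that have winners, and let $\nu:Z\to[3^h]$ be a bijection. There are a cell complex $P$ with at most
\[
1728\cdot 3^h\,(m+d+1)^4
\]
cells and a continuous function $F$, affine on each cell, such that $F=\nu(z)$ in a neighborhood of each point of $X$ with winner $z$. In particular, no cell contains two points of $X$ with different winners.

For rational data, the encoding length of $P$ is polynomial in $m$, $d$, and the largest encoding length of a function $c_i$ or a point of $X$.
\end{lemma}

\begin{proof}
Scale the $c_i$ so that $|c_i|>2h$ on $X$. A \emph{node} is a word $u$ of length $|u|\le h$. If $|u|<h$, its \emph{children} are $u0$, $u1$, and $u2$. Define convex functions
\begin{gather*}
A_u=\max\{c_i:\text{the label of $c_i$ begins with $u$}\},\\
B_\emptyset=\max_{0\le j\le d}(-x_j)-2h-1,\qquad B_{us}=\max\{B_u,\,A_{u(s+1)}\},
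\end{gather*}
where $\emptyset$ is the empty word, and let $\tau_u=\min\{A_u,-B_u\}$. Then
\begin{equation}\label{eq:tau}
\tau_{us}\le\tau_u\qquad\text{and}\qquad \tau_{us}+\tau_{u(s+1)}\le -B_{us}+A_{u(s+1)}\le 0 .
\end{equation}
The second inequality covers every pair of siblings. For $z\in Z$, the function $B_z$ is the maximum of $B_\emptyset$ and of all $c_i$ whose label beats $z$. Hence $\tau_z(x)>2h$ if $x\in X$ has winner $z$.

\smallskip\noindent\emph{Regions.}
For a node $u$ of length $\ell$, define the \emph{chamber}
\[
R_u=\{\tau_u\ge 2\ell\}\cap\{\tau_{us}\le 2\ell+1\text{ for }s=0,1,2\},
\]
omitting the first condition if $\ell=0$ and the second if $\ell=h$. For $\ell\ge1$, let $u^-$ be the parent of $u$, and define the \emph{collar} $K_u=\{2\ell-1\le\tau_u\le2\ell\}$. Collars are bounded, as they lie in the simplex $\{B_\emptyset\le0\}$. We claim that the chambers and collars cover $\reals^d$, and that distinct regions can intersect only in
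\begin{equation}\label{eq:interfaces}
K_u\cap R_{u^-}=\{\tau_u=2\ell-1\},\qquad K_u\cap R_u=\{\tau_u=2\ell\}.
\end{equation}
Both equalities follow from \eqref{eq:tau}. Now fix $x$. By \eqref{eq:tau}, the nodes $v\neq\emptyset$ with $\tau_v(x)\ge2|v|-1$ are the nonempty prefixes of a single node $u$. Only regions indexed by prefixes of $u$ can contain $x$. If $u=\emptyset$, then $x\in R_\emptyset$. Otherwise $x\in K_u\cup R_u$, and for a proper prefix $v$ of $u$ we have $\tau_v(x)\ge 2|u|-1>2|v|$. So $x$ lies in no collar but $K_u$. If $x\in R_v$, then $\tau_u(x)\le2|v|+1$, which forces $v=u^-$. This proves the claim.

\smallskip\noindent\emph{A convex function for each region.}
Let $q_u=A_u+B_u+\max\{A_u+B_u,0\}$. Since $\tau_u=A_u-\max\{A_u+B_u,0\}$, the function $\tau_u$ is affine on every convex set on which $q_u$ is affine, and both $q_u+\tau_u$ and $q_u-\tau_u$ are convex. To the chamber $R_u$ we attach
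\[
g_u=q_u+q_{u0}+q_{u1}+q_{u2},
\]
or $g_u=q_u$ if $\ell=h$. To the collar $K_u$ we attach the convex function
\[
\kappa_u=q_u+\max\bigl\{\,g_{u^-}+M(q_u-\sigma_u),\ \ g_u+M(q_u+\sigma_u)\,\bigr\},
\]
where $\sigma_u=\tau_u-2\ell+\frac12$, and $M>0$ is an upper bound for $|g_u-g_{u^-}|$ on $K_u$. Then
\[
\kappa_u=(M+1)q_u+\tfrac M2+
\begin{cases}
g_{u^-}&\text{on }K_u\cap R_{u^-},\\
g_u&\text{on }K_u\cap R_u.
\end{cases}
\]
Note that $q_u$ is a summand of each of $g_{u^-}$, $g_u$, and $\kappa_u$. We conclude:
\begin{itemize}
\item[$(*)$] On a segment contained in two regions, the function of one region is affine if and only if the function of the other is.
\end{itemize}

\smallskip\noindent\emph{The cells.}
Let $P$ consist of the full-dimensional sets $Q\cap R$, where $R$ is a region and $Q$ is a cell of its function. The functions $\tau_v$ that define $R$ are affine on $Q$, so these sets are polyhedra. Their union is closed and dense, so they cover $\reals^d$.

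To see that they meet face to face, let $S$ be a segment in $Q\cap R$ with a relative interior point $x$ in another cell $Q'\cap R'$. We first show $S\subseteq R'$. If $R\ne R'$, then $R\cap R'$ is a level set of some $\tau_u$, as in \eqref{eq:interfaces}. The function $\tau_u$ is affine on $S$, and on $R$ it stays on one side of the value $\tau_u(x)$. So it is constant on $S$, and $S\subseteq R'$. By $(*)$, the function of $R'$ is affine on $S$. As $x\in Q'$, we get $S\subseteq Q'$. Thus $P$ is a cell complex.

Let $m'=m+d+1$. For $\ell<h$, an affine piece of $g_u$ is determined by a term attaining each of the four maxima $B_u,A_{u0},A_{u1},A_{u2}$, by the order of these four values, and by the signs of the four sums $A_v+B_v$ that occur. So $g_u$ has at most $24\cdot16\,m'^4=384\,m'^4$ cells, and this bound also holds for $\ell=h$. A piece of $\kappa_u$ is determined by such data for $u^-$ or for $u$, so there are at most $768\,m'^4$ of them. There are fewer than $\frac32\cdot3^h$ nodes, which gives the bound on the number of cells. For rational data, the scaling factor and $M$ can be chosen of polynomial length, which gives the claim on the encoding.

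Finally, let
\[
F=\sum_{z\in Z}\nu(z)\,\min\bigl\{1,\max\{0,\tau_z-2h+1\}\bigr\}.
\]
This function equals $\nu(z)$ on $R_z$, equals $\nu(z)(\tau_z-2h+1)$ on $K_z$, and vanishes on all remaining regions. So it is affine on each cell. It equals $\nu(z)$ near any $x\in X$ with winner $z$, and therefore on every cell that contains $x$. \qed
\end{proof}

Our third tool simplifies an arbitrary power diagram. Divide $3r$ outcomes into $r$ \emph{blocks} of three. If the blocks have very different total weights, then each comparison of two affine functions is decided by a single block.

Let $d=3r-1$. We represent a point of $\Delta$ by any positive multiple of its probability vector in $(\reals^3)^r$. Affine functions then become linear functions on $(\reals^3)^r$, and their signs do not depend on the representative. Write $|y|$ for the sum of the coordinates of $y\in\reals^3$, and let
\[
y_0=(0,0,1),\qquad y_j=(1,j,j^2)\quad\text{for }j\in[J].
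\]
For $\lambda\in\reals^r_{>0}$, $\xi\in\reals^3_{>0}$, and $\mathbf j=(j_1,\dots,j_r)\in\{0,\dots,J\}^r$, let $x_{\lambda,\xi}(\mathbf j)$ be the point whose $t$-th block is $\lambda_t(y_{j_t}+|y_{j_t}|\,\xi)$.

\begin{lemma}\label{lem:scales}
For all $r,J,N$ and $0<\eta\le1$, there is a finite set $\Theta$ of pairs $(\lambda,\xi)$ with $|\xi|\le\eta$ and the following property. For any family of at most $N$ distinct linear functions $f_a$, there is $(\lambda,\xi)\in\Theta$ such that for all $a\ne b$ there are a block $t$ and a linear function $\varphi$ on $\reals^3$ with
\[
\operatorname{sign}\,(f_a-f_b)(x_{\lambda,\xi}(\mathbf j))=\operatorname{sign}\varphi(y_{j_t})\neq0\qquad\text{for all }\mathbf j\in\{0,\dots,J\}^r .
\]
\end{lemma}

\begin{proof}
Fix an integer $G>N^2r^2(J+1)$, and let $\delta=\eta/(3G)$ and $\beta=12rJ^2/\delta$. We take
\[
\Theta=\{\beta^2,\beta^4,\dots,\beta^{2G}\}^r\times\{\delta,2\delta,\dots,G\delta\}^3 .
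\]
Let $\ell_{abt}$ be the restriction of $f_a-f_b$ to block $t$, and let $\|\ell\|$ denote the largest absolute value of a coefficient of $\ell$.

Fix a nonzero $\ell=\ell_{abt}$ and an index $j$. One step in the coordinate of $\xi$ with the largest coefficient changes $\ell(y_j+|y_j|\xi)$ by at least $\delta\|\ell\|$. So this value is smaller than $\delta\|\ell\|/2$ in absolute value for at most a $1/G$ fraction of the $\xi$. By a union bound, some $\xi$ satisfies
\begin{equation}\label{eq:generic}
\tfrac{\delta}{2}\,\|\ell_{abt}\|\ \le\ \bigl|\ell_{abt}(y_j+|y_j|\xi)\bigr|\ \le\ 6J^2\,\|\ell_{abt}\|\qquad\text{for all }a,b,t,j,
\end{equation}
the upper bound being automatic. Likewise, for $s\ne t$, the ratio of two nonzero numbers $\lambda_t\|\ell_{abt}\|$ and $\lambda_s\|\ell_{abs}\|$ lies in $(1/\beta,\beta)$ for at most a $1/G$ fraction of the $\lambda$. Choose $\lambda$ so that this never happens.

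Given $a\ne b$, let $t$ maximize $\lambda_t\|\ell_{abt}\|$. By \eqref{eq:generic} and the choice of $\beta$, block $t$ contributes more to $f_a-f_b$, in absolute value, than all other blocks together. So $\varphi(y)=\ell_{abt}(y+|y|\xi)$ is as required. \qed
\end{proof}

We can now answer Problem~\ref{problem}. As in the classical product construction of polytopes with many vertices (see e.g.~\cite{abc25}), we place a polygon in each block. The product has $L^r$ small patches that each carry a copy of the game, yet the complex has only $O_r(L^4)$ cells. We show that a correct power diagram has to spend a function on each patch, and that one function serves at most $2^r$ patches.

\begin{theorem}\label{thm:exact}
For all integers $r,L\ge1$, there are a cell complex in $\reals^{3r-1}$ with at most $(2^{3r+4}L)^4$ cells and a finite set $X$ in the interior of $\Delta$ such that correctness on $X$ requires at least $(L/2)^r$ affine functions. Consequently, there is an absolute constant $c>0$ such that for all $k\ge2$ and $d\ge1$,
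\[
k^{\,c\,\min\{d,\,\log k\}}\ \le\ \rho(k,d)\ \le\ k^{2d}.
\]
For fixed $d$, we have $\rho(k,d)=\Omega\bigl(k^{\lfloor (d+1)/3\rfloor/4}\bigr)$.
\end{theorem}

\begin{proof}
Let $h=r$ and $J=3^rL$. Divide $[J]$ into $L$ \emph{windows} of $3^r$ consecutive indices, and label the indices so that each window carries each word of $Z$ once. Let $\chi_j$ be the linear function on $\reals^3$ with coefficients $(\frac12-j^2,\,2j,\,-1)$. For $i,j\in[J]$,
\[
\chi_j(y_i)=\tfrac12-(i-j)^2
\]
is positive if $i=j$ and negative otherwise. Choose $\eta$ so small that these signs persist when $y_i$ is replaced by $y_i+|y_i|\xi$ for any positive $\xi$ with $|\xi|\le\eta$. Take $\Theta$ from Lemma~\ref{lem:scales} for up to $L^r$ functions.

Our labeled functions are the $m=rJ$ functions that apply some $\chi_j$ to some block, each with the label of $j$. For $\mathbf j\in[J]^r$, the labels of the positive functions at $x_{\lambda,\xi}(\mathbf j)$ are those of $j_1,\dots,j_r$. If this set has a winner, we call it the winner of $\mathbf j$. Let $X$ consist of all points $x_{\lambda,\xi}(\mathbf j)$ such that $(\lambda,\xi)\in\Theta$ and $\mathbf j$ has a winner. Since $m+3r\le2rJ$, Lemma~\ref{lem:complex} gives a complex with at most
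\[
1728\cdot3^r\,(2r\,3^rL)^4\le(2^{3r+4}L)^4
\]
cells.

Suppose that $f_1,\dots,f_N$ are correct on $X$. We may assume that they are distinct and that $N\le L^r$. We use only the following consequence of correctness:
\begin{itemize}
\item[$(\dagger)$] No index is a maximizer at two points of $X$ with different winners.
\end{itemize}
Fix the pair $(\lambda,\xi)$ provided by Lemma~\ref{lem:scales}, and write $x(\mathbf j)=x_{\lambda,\xi}(\mathbf j)$. Renumber so that $f_1>f_2>\dots>f_N$ at $x(0,\dots,0)$. Call $a$ a \emph{record} at $\mathbf j$ if $f_a>f_b$ at $x(\mathbf j)$ for all $b<a$. The maximizer at $x(\mathbf j)$ is unique, and it is the largest record.

For $b<a$, the function $\varphi$ of Lemma~\ref{lem:scales} satisfies $\varphi(y_0)<0$. So $\varphi(y_j)$ is a quadratic polynomial in $j$ with negative leading coefficient, and the set where it is positive is an interval. Hence the tuples in $[J]^r$ at which $a$ is a record form a product
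\[
I_{a,1}\times\dots\times I_{a,r}
\]
of possibly empty intervals. Say that an interval \emph{cuts} a window if it meets the window but does not contain it. An interval cuts at most two windows.

We claim that for any windows $V_1,\dots,V_r$ there is an $a$ such that $I_{a,t}$ cuts $V_t$ for all $t$. Among the tuples in $V_1\times\dots\times V_r$ that have a winner (those with equal labels do), choose $\mathbf j$ so that its maximizer $a$ is as large as possible. Let $z$ be its winner. Each $I_{a,t}$ meets $V_t$ in $j_t$. Suppose that $I_{a,t}\supseteq V_t$ for some $t$. The labels of the other $r-1$ entries of $\mathbf j$ lie in $W(z)$, and by Lemma~\ref{lem:overturn} they lie in $W(z')$ for some $z'\ne z$. Replace $j_t$ by the index of $V_t$ with label $z'$. The new tuple $\mathbf j'$ has winner $z'$, and $a$ is still a record at $\mathbf j'$. So the maximizer at $x(\mathbf j')$ is at least $a$, and by the choice of $\mathbf j$ it equals $a$. This contradicts $(\dagger)$ and proves the claim.

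There are $L^r$ choices of windows, and each $a$ serves at most $2^r$ of them. Thus $N\ge(L/2)^r$.

Now let $k$ and $d$ be given, and let $1\le r\le(d+1)/3$. Take $L=\lfloor k^{1/4}2^{-3r-4}\rfloor$, and multiply the complex by $\reals^{d-3r+1}$. A refining power diagram, restricted to $\reals^{3r-1}\times\{0\}$, is correct on $X$. So
\[
\rho(k,d)\ge\bigl(k^{1/4}\,2^{-3r-6}\bigr)^r,
\]
which also holds trivially if $L=0$. This gives the bound for fixed $d$. For $r=\min\{\lfloor\frac{d+1}3\rfloor,\lfloor\frac{\log k}{24}\rfloor-2\}$, it gives $\rho(k,d)\ge k^{r/8}$. If this $r$ is less than $1$, then $\min\{d,\log k\}<72$, and the bound $\rho(k,d)\ge k$ from $k$ parallel slabs suffices.

For the upper bound, choose a separating hyperplane $\{\ell_{ij}=0\}$ for each pair of cells. Each open region of this arrangement meets only one cell. The closed regions are the cells of $\sum_{i<j}|\ell_{ij}|$, and there are at most $(\binom k2+1)^d\le k^{2d}$ of them. \qed
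\end{proof}

Because $X$ is finite, the bound extends to refinement in several stages. Split $\reals^d$ by a power diagram, split each full-dimensional piece by another one, and so on. This covers binary space partitions and the recursively regular subdivisions of~\cite{jr13}.

\begin{corollary}\label{cor:stages}
Any refinement in stages of the complex in Theorem~\ref{thm:exact} has at least $(L/2)^r$ final pieces.
\end{corollary}

\begin{proof}
A final piece arises by selecting the cell of a function $f^{(1)}$ in the first stage, of $f^{(2)}$ in the second, and so on. Give it the function $\sum_i\eps^if^{(i)}$. Let $x\in X$ lie outside this piece. At the first stage where $x$ is lost, another branch has a strictly larger value at $x$. For small $\eps>0$, every final piece in that branch then has a larger function value at $x$. So for small $\eps$ these functions are correct on $X$. \qed
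\end{proof}

A second consequence concerns writing a continuous piecewise affine function as a difference of two convex ones. For a function that is affine on the cells of a complex with $k$ cells, $k^{2d+1}$ pieces suffice~\cite{hbds23}, and Brandenburg, Grillo, and Hertrich~\cite{bgh24} ask how few are needed. The exponent has to be linear in $d$.

\begin{corollary}\label{cor:dc}
There is a continuous function $F$, affine on the cells of the complex in Theorem~\ref{thm:exact}, such that whenever $F=g-g'$ with $g,g'$ convex and piecewise affine, one of $g,g'$ has at least $(L/2)^{r/2}$ cells.
\end{corollary}

\begin{proof}
Take $F$ from Lemma~\ref{lem:complex}. If $g$ and $g'$ have at most $N$ cells each, then $g+g'$ has at most $N^2$ cells, and $F$ is affine on each. If such a cell contains a point of $X$ with winner $z$, then $F=\nu(z)$ on all of it. So the pieces of $g+g'$ satisfy $(\dagger)$, and $N^2\ge(L/2)^r$. \qed
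\end{proof}

Theorem~\ref{thm:exact} leaves two hopes for the designer. The errors of a small power diagram might be rare. And the complex has long coefficients, so a refinement might still be polynomial in the length of the input. The next variant addresses both.

\begin{problem}[Power Diagram Refinement under a Prior]\label{problem-prior}
Let $P$ be a cell complex in $\reals^d$, and let $\mu$ be a probability distribution on $\Delta$.

\noindent\emph{Determine:} The largest probability with which $N$ affine functions and a link can be correct at a point drawn from $\mu$.
\end{problem}

Here we give each coordinate its own random scale, and a power diagram turns into a decision tree on the signs of the coordinates. The probability estimate follows the proof of the isolation lemma of Mulmuley, Vazirani, and Vazirani~\cite{mvv87}. It does not depend on $N$, which keeps the coefficients short.

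\begin{lemma}\label{lem:tree}
Let $f_1,\dots,f_N$ be affine functions on $\reals^d$, and let $\beta=8d$. Draw $\lambda_1,\dots,\lambda_d$ independently and uniformly from $\{\beta^{-2},\dots,\beta^{-T-1}\}$. For each $\lambda$ there is a decision tree on sign vectors $\eps\in\{-1,1\}^d$, with at most $N$ of its leaves marked \emph{good}, such that:
\begin{enumerate}
\item[(a)] Each good leaf carries an index that is a maximizer at $(\eps_1\lambda_1,\dots,\eps_d\lambda_d)$ for every $\eps$ that reaches the leaf.
\item[(b)] Each fixed $\eps$ reaches a good leaf with probability at least $1-d^2/T$.
\end{enumerate}
\end{lemma}

\begin{proof}
At a node of the tree, the coordinates not yet queried are \emph{free}. Let $x^0$ have entries $\eps_i\lambda_i$ in the queried coordinates and $0$ in the free ones. Let $a$ be the smallest maximizer at $x^0$. Set $e_b=f_a(x^0)-f_b(x^0)\ge0$, and let $w_{bi}$ be the absolute value of the coefficient of $x_i$ in $f_b-f_a$.

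A pair $(b,i)$ with $i$ free is \emph{active} if $\lambda_iw_{bi}>2e_b$. If no pair is active, the node is a leaf with index $a$, and we set $H=0$. Otherwise let $H$ be the largest value of $\lambda_iw_{bi}$ over active pairs, and query the smallest coordinate of an active pair that attains it. In both cases, $\lambda_iw_{bi}\le\max\{2e_b,H\}$ for all $b$ and all free $i$. Call the node \emph{clean} if every free coordinate $i$ that is not queried at this node satisfies the stronger bound
\begin{equation}\label{eq:clean}
\lambda_iw_{bi}\le\max\{2e_b,H\}/\beta\qquad\text{for all }b.
\end{equation}
These coordinates together then contribute at most $\max\{2e_b,H\}/8$ to $f_b-f_a$, in absolute value. A leaf is good if all nodes on its path, including itself, are clean.

At the points that reach a good leaf, $f_b-f_a\le-e_b+e_b/4\le0$. This proves~(a).

Next, let $x^+$ and $x^-$ be points that take different branches at a clean node. The contributions of the queried coordinate cancel, so for every $b$,
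\[
(f_b-f_a)(x^+)+(f_b-f_a)(x^-)\le-2e_b+\max\{2e_b,H\}/4\le H/4 .
\]
For the active pair $(b^*,i^*)$ that caused the query, $f_{b^*}-f_a$ is at least $H-H/2-H/8=3H/8$ at one of the two points. With $g=\max_bf_b$, it follows that $(g-f_a)(x^+)+(g-f_a)(x^-)\ge3H/8>H/4$. So no $b$ is a maximizer at both points. Distinct good leaves therefore carry distinct indices, and there are at most $N$ of them.

For (b), fix $\eps$, a coordinate $i$, and all $\lambda_j$ with $j\ne i$. Follow $\eps$ in the tree obtained with $\lambda_i=0$. This path never queries $i$, so it has at most $d$ nodes. For the actual $\lambda_i$, the path of $\eps$ agrees with it, and has the same values $H$, at all nodes before the one that queries $i$. At such a node, let $\theta$ be the minimum of $\max\{2e_b,H\}/w_{bi}$ over all $b$ with $w_{bi}>0$. This threshold does not depend on $\lambda_i$, and coordinate $i$ violates \eqref{eq:clean} only if $\theta/\beta<\lambda_i\le\theta$. At most one value of $\lambda_i$ does so. Summing over $d$ nodes and $d$ coordinates proves (b). \qed
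\end{proof}

It remains to see that a decision tree needs many positive answers to find a winner.

\begin{lemma}\label{lem:guess}
Consider a decision tree that asks questions ``is $v\in W(z)$?'' about a uniformly random $z\in Z$ and then guesses $z$. The probability that it receives at most $h/6$ positive answers and guesses correctly is at most $e^{-h/18}$.
\end{lemma}

\begin{proof}
Let $\Phi(h,t)=\sum_{0\le j\le t}\binom hj2^{h-j}$. We show by induction on $h$ that at most $\Phi(h,t)$ words are guessed correctly with at most $t$ positive answers. This is clear if $t<0$, if $h=0$, or if no question is asked. Otherwise let $s$ be the first letter of the first word asked about. If we fix the first letter of $z$, then all questions about words with another first letter have constant answers. Removing them leaves a tree for words of length $h-1$. When the first letter of $z$ is $s+1$, the first question is among those removed, and its answer is positive. So the number of words is at most $\Phi(h-1,t-1)+2\Phi(h-1,t)=\Phi(h,t)$.

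Finally, $\Phi(h,h/6)/3^h$ is the probability that a binomial variable with parameters $h$ and $\frac13$ is at most $h/6$. By Hoeffding's inequality, this is at most $e^{-2h(1/6)^2}$. \qed
\end{proof}

\begin{theorem}\label{thm:prior}
For every $h\ge1$, there are a cell complex $P$ in dimension $d=9^h$ with $k$ cells, where $3^h\le k\le3^{9h+11}$, and a finitely supported distribution $\mu$ on the interior of $\Delta$, such that any
\[
N\le3^{\,h^2/6-h}
\]
affine functions, with any link, are correct with probability at most $3e^{-h/18}$. The encoding length of $P$ is polynomial in $k$.
\end{theorem}

In terms of $k$, it takes $k^{\Omega(\log k)}$ functions to raise the probability of being correct above $k^{-\Omega(1)}$. In particular, no polynomial-time algorithm can list the sites of a refining power diagram for every input complex.

\begin{proof}
Let $n=3^h$, and index the $d=n^2$ coordinates by pairs $(v,i)\in Z\times[n]$. The labeled functions are $c_{v,i}(x)=x_{v,i}-\frac1{d+1}$, with label $v$. Draw independently a uniform word $z\in Z$, a uniform $\omega_v\in[n]$ for each $v\in Z$, and $\lambda$ as in Lemma~\ref{lem:tree} with $T=nd^2$. Let $\mu$ be the distribution of the point $x$ with
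\[
c_{v,i}(x)=
\begin{cases}
+\lambda_{v,i}&\text{if }v\in W(z)\text{ and }i=\omega_v,\\
-\lambda_{v,i}&\text{otherwise.}
\end{cases}
\]
This point has winner $z$, and it lies in the interior of $\Delta$ because $\lambda_{v,i}\le(8d)^{-2}$. Let $P$ be the complex of Lemma~\ref{lem:complex} for the support $X$ of $\mu$. It has at most $1728\,n(2d+1)^4\le3^{9h+11}$ cells, and at least $n$ since every winner occurs. The points of $X$ have encoding length polynomial in $n$, hence so does $P$.

Let $f_1,\dots,f_N$ and $\psi$ be given. Let the \emph{guess} of an index $a$ be the common winner of the points in $X\cap P_{\psi(a)}$, or any word if there are none. Apply Lemma~\ref{lem:tree} in the coordinates $c_{v,i}$; the tree depends only on $\lambda$. If the functions are correct at $x$, then one of three events occurs.
\begin{enumerate}
\item The point reaches a leaf that is not good. This has probability at most $1/n$.
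\item It reaches a good leaf after more than $h/6$ positive signs. Fix $\lambda$ and $z$. On the path to a reachable leaf, each positive sign prescribes a different $\omega_v$. So this event has probability at most $Nn^{-h/6}\le1/n$.
\item It reaches a good leaf after at most $h/6$ positive signs, and the index of this leaf has guess $z$. Fix $\lambda$ and $\omega$. A query to $(v,\omega_v)$ asks whether $v\in W(z)$, and every other query returns a negative sign. By Lemma~\ref{lem:guess}, this event has probability at most $e^{-h/18}$.
\end{enumerate}
The three probabilities sum to at most $3e^{-h/18}$. \qed
\end{proof}

\section{Applications to Information Elicitation}\label{sec:applications}

We return to the three settings in which Borgwardt and Frongillo~\cite{bf17} apply power diagram detection. In each, an agent chooses among options whose values are affine in their private information, so our theorems bound the number of options.

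\subsubsection*{Property Elicitation.}

Let $\O$ be a set of $d+1$ outcomes. A cell complex defines the property $\Gamma(p)=\{i:p\in P_i\}$ of beliefs $p\in\Delta$, where we keep only the cells that meet the interior of $\Delta$. A score $S:\R\times\O\to\reals$ with a link $\psi$ \emph{indirectly elicits} $\Gamma$ if, for every belief $p$, each report $a\in\R$ that maximizes $\E_{o\sim p}[S(a,o)]$ satisfies $\psi(a)\in\Gamma(p)$. Expected scores range over all affine functions of $p$, so this is Definition~\ref{def:correct} at every point of $\Delta$.

\begin{corollary}\label{cor:property}
Every such property with $k$ answers is indirectly elicited by a score with at most $k^{2d}$ reports. For all $k\ge2$ and $d\ge1$, some such property with at most $k$ answers requires $k^{\Omega(\min\{d,\log k\})}$ reports.
\end{corollary}

Convex level sets are the classical necessary condition for elicitability, and they are known not to be sufficient~\cite{ls09}. The corollary measures the gap. With a fixed number of outcomes, an answer of $\log k$ bits can require a report of $\Theta(d\log k)$ bits. Up to a constant factor, this is the cost of reporting the whole belief to precision $1/k$.

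By Corollary~\ref{cor:stages}, an adaptive sequence of elicitable questions needs as many possible transcripts. By Theorem~\ref{thm:prior}, there are properties and priors for which any score with polynomially many reports returns a wrong answer with probability tending to one. By averaging, the same holds if the score is drawn at random and announced before the report.

\subsubsection*{Peer Prediction.}

A maximal belief model constraint divides the simplex over a set $\O$ of signals into one cell $P_o$ per signal~\cite{fw17}. An agent with signal $o$ has a belief in $P_o$ about the signal of a peer. If the cells do not form a power diagram, one may let agents send messages from a larger set, decode a signal from each message, and pay each agent based on their message and the decoded signal of the peer. The requirement is that each best response to a belief $p$ decodes to a signal $o$ with $p\in P_o$.

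This can take $|\O|^{\Omega(\log|\O|)}$ messages, even for convex cells that meet face to face. Take the complex of Theorem~\ref{thm:exact} with $L=2^{r+1}$, and let $\O$ index the cells that meet the interior of $\Delta$. All $3^r$ winners occur, so $3r\le|\O|\le2^{16r+20}$. Identify $3r$ of the signals with the outcomes, and pull the cells back along the map that merges all other signals into one of these. On the face spanned by the $3r$ signals, the expected payments are affine functions that are correct on $X$. So there are at least $2^{r^2}$ messages.

\subsubsection*{Mechanism Design.}

Consider a single agent with quasi-linear utility for $d+1$ outcomes, the first of which has value $0$, so that the type space is $\reals^d$. The skeleton problem of~\cite{bf17} asks for a truthful mechanism that gives each cell of $P$ its own allocation. If there is none, one may allow several allocations per cell, while still requiring that all types with the same allocation lie in a common cell.

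The least possible number of allocations, the menu size in the sense of Hart and Nisan~\cite{hn19}, is exactly $\rho(P)$. Indeed, the utilities of the entries of a finite menu are affine in the type, and the requirement implies that their power diagram refines $P$. Conversely, let functions $f_a(t)=s_a^Tt-\gamma_a$ give a refinement. For small $\eps>0$, let entry $a$ give outcome $i\in[d]$ the probability $\frac1{d+1}+\eps s_{a,i}$, at the price $\eps\gamma_a$. This menu has the same cells. So for $d\le\log k$, the worst-case menu size for a skeleton with $k$ cells is $k^{\Theta(d)}$.

\section{Conclusion}\label{sec:conclusion}

Power diagrams can be detected in polynomial time, but a cell complex that fails the test may have no repair of polynomial size. For $d\le\log k$, the worst case is $k^{\Theta(d)}$ cells, so the hyperplane arrangement is optimal up to a constant factor in the exponent. In higher dimension, a superpolynomial cost persists even if one only asks to be correct with small probability.

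Our bounds leave two gaps. For fixed $d$, the exponent lies between about $d/12$ and $2d$. For $d$ much larger than $\log k$, we prove $k^{\Omega(\log k)}$ but no matching upper bound. The case of the Boolean cube~\cite{fhrsv} suggests that a quasi-polynomial number of cells may always suffice. Finally, the hard instances rely on beliefs at widely different scales, many of them very close to a wall. It would be useful to know how the cost depends on a guaranteed distance between beliefs and walls.

\end{document}
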